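# Time-optimal Rydberg-blockaded transfers for any number of atoms: integrable extremals and sharp square-root laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fastest exact state-to-state transfers of $N$ perfectly blockaded Rydberg atoms, driven by one global laser with bounded amplitude and free phase. For $N=2$, the detuning of a normal Pontryagin extremal is known to move in a quartic potential. We classify the normal and abnormal extremals for every $N$. Each time-optimal pulse is real-analytic, and its detuning solves a stationary modified Korteweg–de Vries equation of order $2N-2$, which is integrable by quadratures. For almost every target state this order cannot be lowered within the hierarchy. We also determine minimal times as $N\to\infty$, in units of the inverse maximal Rabi frequency. Exciting all $N$ effective two-level systems takes $4.2215\ldots\sqrt N+O(1)$. The multi-controlled $Z$ gate takes $6\pi\sqrt N+O(N^{1/6})$ if a common single-qubit phase is left free, and $8\pi\sqrt N+O(N^{1/6})$ if that phase must vanish.

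## I. Introduction

Optimal control asks how to steer a system at the least cost. Its basic tool, the Pontryagin Maximum Principle (PMP) [1], provides candidate solutions called extremals, which may be *normal* or *abnormal*. Three difficulties usually remain. The equations for normal extremals need not be integrable. Abnormal minimizers need not be smooth, even for analytic systems [2]. Finally, the PMP gives no bound on the minimal time itself.

These questions arise concretely for neutral atoms, where the Rydberg blockade allows one global laser to implement entangling gates [3]. Time-optimal pulses for two and three qubits were found numerically and semi-analytically by Jandura and Pupillo [4]. Fromonteil *et al.* treated several small blockade processes through Hamilton–Jacobi–Bellman equations [5]. Certified two-qubit bounds are available for a different cost, the time spent in the Rydberg state [6].

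Our starting point is the work of Astolfi, Jandura and Pupillo [7]. They write the PMP for $N$ effective two-level systems (TLSs) and solve it for $N=2$: abnormal extremals have constant detuning, and the detuning of a normal extremal moves in a quartic potential. The same equation of motion had been derived by Boozer [8] for two spins with unequal couplings. Both papers set up the problem for general $N$, but obtain an equation for the detuning only when $N=2$.

In this work we treat every $N$, for perfect blockade and exact transfers. (i) We show that the normal extremals are exactly the solutions of the stationary modified Korteweg–de Vries (mKdV) equations of order $2N-2$, and we integrate them. (ii) We show that the abnormal extremals for $N$ TLSs are the normal extremals for $N-1$ TLSs, possibly retraced back and forth. Hence every time-optimal pulse is analytic and solves the equation in (i). (iii) We prove that almost every target state requires the full order, so that the quartic law fails generically for $N\ge3$. (iv) For the $N$-atom versions of the two model problems of Ref. [7], simultaneous excitation (**Case (i)**) and the controlled-$Z$ gate (**Case (ii)**), we find the minimal time as $N\to\infty$, with its sharp leading constant.

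Results (i)–(iii) use polynomial generating functions, as in Gaudin spin models [9] and finite-gap integration [10]. Result (iv) uses quantum signal processing (QSP) [11, 12]. QSP has been applied to square-root couplings in the Jaynes–Cummings model [13]. A speed limit from the spacing of neighboring couplings appears in Ref. [14], and bounded interpolation is related to query cost in Ref. [15]. We are not aware of an earlier determination of the constants in (iv).

Section II recalls the model and Sec. III states the PMP. Section IV classifies the extremals (Theorem 2), and Sec. V determines the minimal times (Theorem 3). Two approximation lemmas are proved in the Appendices.

## II. From Rydberg blockade to a family of two-level systems

Under perfect blockade, a computational state with $k$ atoms in the driven level couples to a single collective excited state, with Rabi frequency enhanced by $\sqrt k$. The same holds for a blockaded cluster of $k$ atoms [4, 5, 7]. We set $\Omega_{\max}=1$ and consider
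$$
H_\lambda(t)=\frac\lambda2\,\mathbf u(t)\cdot\boldsymbol\sigma,\qquad \mathbf u=\Omega\,(\cos\varphi,-\sin\varphi,0),\qquad 0\le\Omega\le1. \tag{1}
$$
A *pulse* is a measurable function $\mathbf u$ of this form on $[0,T]$, with $T>0$. Pulses that agree almost everywhere are identified. When $\varphi$ is smooth, the detuning is $\Delta=\dot\varphi$.

Let $U_\lambda(t)$ be the propagator of Eq. (1). The $k$-th TLS, $1\le k\le N$, is in the state $|\psi_k\rangle=U_{\sqrt k}|0\rangle$, where $\sigma_z|0\rangle=|0\rangle$. This vector determines $U_{\sqrt k}$, so the state space is $\mathcal M=(S^3)^N\cong SU(2)^N$.

A *target* is a nonempty closed subset of $\mathcal M$. The two model targets are the following.

**Case (i).** Each $|\psi_k(T)\rangle$ equals $|1\rangle$ up to an arbitrary phase.

**Case (ii).** For some real $\theta$,
$$
|\psi_k(T)\rangle=e^{ik\theta}|0\rangle\quad(k<N),\qquad |\psi_N(T)\rangle=-e^{iN\theta}|0\rangle. \tag{2}
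$$
This is the gate $C_{N-1}Z$ followed by the phase gate $\mathrm{diag}(1,e^{i\theta})$ on each qubit.

## III. The optimal control problem

The Lie algebra generated by $(i\sqrt k\,\sigma_x)_k$ and $(i\sqrt k\,\sigma_y)_k$ contains $(ik^{j+1/2}\sigma_{x,y})_k$ and $(ik^{j+1}\sigma_z)_k$ for all $j\ge0$. By Vandermonde's determinant it is all of $\mathfrak{su}(2)^N$. The theorems of Chow and Filippov [1] then show that every target is reached in a minimal time.

A time-optimal pulse has $\Omega=1$ almost everywhere, since otherwise a reparametrization would shorten it. It is also optimal for its own endpoint, so the fixed-endpoint PMP applies. We state it in the variables of Ref. [7], writing $\perp$ for the projection on the $xy$-plane.

**Theorem 1 (PMP [1]).** *If $\mathbf u$ is time-optimal, there are $\chi_0\in\{0,-1\}$ and Lipschitz curves $\mathbf v_1,\dots,\mathbf v_N$ in $\mathbb R^3$, not all zero, such that almost everywhere*
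$$
\dot{\mathbf v}_k=\sqrt k\,\mathbf u\times\mathbf v_k,\qquad \sum_k\sqrt k\,\mathbf v_k^\perp=-2\chi_0\,\mathbf u. \tag{3}
$$

The second equation says that the pseudo-Hamiltonian $\frac12\mathbf u\cdot\sum_k\sqrt k\,\mathbf v_k+\chi_0$ is maximal and equal to zero.

A pulse with $\Omega=1$ is a **normal extremal** if it has such a costate with $\chi_0=-1$, and an **abnormal extremal** if it has one with $\chi_0=0$. It may be both. We impose no transversality condition, so these notions do not depend on the target.

For $\chi_0=-1$, substituting $\mathbf u=\frac12\sum_k\sqrt k\,\mathbf v_k^\perp$ gives a closed quadratic system
$$
\dot{\mathbf v}=\mathcal F(\mathbf v). \tag{4}
$$
It conserves $|\mathbf u|$ and every $|\mathbf v_k|$. Normal extremals are therefore real-analytic and extend to all $t\in\mathbb R$.

## IV. Extremals for $N$ two-level systems

Define polynomials in $\Delta$ and its derivatives by $x_0=1$, $y_0=0$, $K_0=\Delta$ and, for $j\ge1$,
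$$
\begin{aligned}
y_j&=\dot K_{j-1},\\
x_j&=-\frac12\sum_{l=1}^{j-1}(x_lx_{j-l}+y_ly_{j-l})-\frac12\sum_{l=0}^{j-1}K_lK_{j-1-l},\\
K_j&=\Delta x_j-\dot y_j .
\end{aligned}\tag{5}
$$
The $K_j$ generate the focusing mKdV hierarchy, and $K_j$ has order $2j$. For example,
$$
K_1=-\ddot\Delta-\tfrac12\Delta^3,\qquad K_2=\Delta^{(4)}+\tfrac52\Delta^2\ddot\Delta+\tfrac52\Delta\dot\Delta^2+\tfrac38\Delta^5 .
$$
We say that a pulse is of **class $g$** if $\Omega=1$, the phase is smooth, and
$$
K_g+c_1K_{g-1}+\dots+c_gK_0=c_{g+1} \tag{6}
$$
for some real constants $c_1,\dots,c_{g+1}$. Class 0 means constant detuning. Class 1 is motion in the potential $\frac18\Delta^4-\frac12c_1\Delta^2+c_2\Delta$, the quartic law of Refs. [7, 8].

**Theorem 2.** *Let $N\ge2$.*

*(a) The normal extremals are exactly the pulses of class $N-1$.*

*(b) The abnormal extremals are exactly the pulses $\mathbf u(t)=\dot s(t)\,\hat{\mathbf u}(s(t))$, where $\hat{\mathbf u}$ is of class $N-2$ on $\mathbb R$ and $s$ is Lipschitz, with $s(0)=0$ and $|\dot s|=1$ almost everywhere.*

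*(c) For every target, every time-optimal pulse is real-analytic and of class $N-1$.*

*(d) The states reached by abnormal extremals, which include all pulses of class less than $N-1$, form a set of Hausdorff dimension at most $3N-3$ in the $3N$-dimensional space $\mathcal M$.*

*(e) If $g\ge1$ is the least class of a pulse, its detuning is given by the quadratures (11)–(12) on a possibly singular hyperelliptic curve $\nu^2=R(E)$, with $\deg R=2g+1$.*

### A. From the PMP to a polynomial system

In this subsection $\Omega=1$ and $\varphi$ is smooth. Put $\mathbf m=\mathbf e_z\times\mathbf u$, so that $\dot{\mathbf u}=-\Delta\mathbf m$ and $\dot{\mathbf m}=\Delta\mathbf u$. Set
$$
X_k=\sqrt k\,\mathbf v_k\cdot\mathbf u,\qquad Y_k=\sqrt k\,\mathbf v_k\cdot\mathbf m,\qquad W_k=k\,v_k^{(z)} .
$$
The first equation in (3) says that $(X_k,Y_k,W_k)$ solves
$$
\dot X=-\Delta Y,\qquad \dot Y=\Delta X-W,\qquad \dot W=EY \tag{7}
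$$
with $E=k$. The second says that $\sum_kX_k=-2\chi_0$ and $\sum_kY_k=0$.

We now regard $E$ as a variable. Consider a nonzero real solution of Eq. (7) that is a polynomial in $E$, or a formal Laurent series in $1/E$. Let $E^n$ be the highest power occurring in it, and call $n$ its degree. The third equation shows that the coefficient of $E^n$ in $Y$ vanishes. The first two then show that the leading term is
$$
c\,(1,0,\Delta)\,E^n,\qquad c\neq0\text{ constant}. \tag{8}
$$

Given a costate, define
$$
X(E)=\frac12\sum_{k=1}^NX_k\prod_{j\ne k}(E-j),
$$
and define $Y(E)$ and $W(E)$ in the same way. The coefficient of $E^{N-1}$ is $-\chi_0$ in $X$ and zero in $Y$. Both sides of each equation in (7) thus have degree at most $N-1$. They agree at $E=1,\dots,N$, so they agree identically.

Conversely, by Lagrange interpolation and Eq. (8), every nonzero polynomial solution of degree at most $N-1$ is a multiple of one obtained from a costate. Hence a smooth pulse is normal exactly when Eq. (7) has a polynomial solution of degree $N-1$. It is abnormal exactly when there is a nonzero one of lower degree. Note that multiplying a solution by $E$ raises its degree by one.

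**Lemma 1.** *A smooth pulse with $\Omega=1$ is of class $g$ if and only if Eq. (7) has a nonzero polynomial solution of degree at most $g$.*

*Proof.* Let $\Sigma=(x,y,K)=\sum_{j\ge0}(x_j,y_j,K_j)E^{-j}$. The recursion (5) states that
$$
\dot K=Ey,\qquad \dot y=\Delta x-K,\qquad x^2+y^2+K^2/E=1 .
$$
Differentiating the last identity gives $x(\dot x+\Delta y)=0$. The series $x$ is invertible, so $\Sigma$ solves Eq. (7).

Suppose that a polynomial solution exists. We may normalize its leading term to $(1,0,\Delta)E^g$. Subtracting multiples of $\Sigma$ one power at a time, and using Eq. (8) at each step, we find that it equals $(E^g+c_1E^{g-1}+\cdots)\Sigma$ with constant $c_j$. Thus $W|_{E=0}$ is the left side of Eq. (6). It is constant because $\dot W=EY$.

Conversely, assume Eq. (6) and take the polynomial part of $(E^g+c_1E^{g-1}+\dots+c_g)\Sigma$. It satisfies the first two equations in (7) coefficient by coefficient, and the third in every positive power of $E$. The constant term of the third equation is the time derivative of Eq. (6). ∎

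This proves Theorem 2(a), by an argument that is also valid for $N=1$. In particular, a pulse of class $g$ is a normal extremal for $g+1$ TLSs, so it extends analytically to $\mathbb R$. The lemma also shows that the classes are nested, and that the *smooth* abnormal extremals are the pulses of class $N-2$.

### B. Abnormal extremals

Now let $\mathbf u$ be any abnormal extremal, assumed only to be measurable. Introduce the moments
$$
\mathbf p_j=\sum_kk^{j+1/2}\,\mathbf v_k^\perp,\qquad q_j=\sum_kk^jv_k^{(z)} .
$$
Equation (3) gives $\mathbf p_0\equiv0$ and, almost everywhere,
$$
\dot{\mathbf p}_j=q_{j+1}\,\mathbf u\times\mathbf e_z,\qquad \dot q_j\,\mathbf e_z=\mathbf u\times\mathbf p_j . \tag{9}
$$
Since $|\mathbf u|=1$, the identity $\mathbf p_j\equiv0$ implies $q_{j+1}\equiv0$. If $\mathbf p_0,\dots,\mathbf p_{N-1}$ all vanished identically, so would $q_1,\dots,q_N$. Vandermonde's determinant would then force every $\mathbf v_k$ to vanish. There is therefore a least $j\ge1$ with $\mathbf p_j\not\equiv0$.

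For this $j$ we have $q_j\equiv0$, so $\mathbf p_j$ is parallel to $\mathbf u$ almost everywhere. By the first equation in (9), $|\mathbf p_j|$ is then a nonzero constant. Put $\tilde{\mathbf v}_k=2k^j\mathbf v_k/|\mathbf p_j|$. There is a measurable sign $\epsilon(t)$ such that
$$
\mathbf u=\frac{\epsilon}2\sum_k\sqrt k\,\tilde{\mathbf v}_k^\perp,\qquad \dot{\tilde{\mathbf v}}=\epsilon\,\mathcal F(\tilde{\mathbf v}).
$$

Let $\hat{\mathbf v}$ solve Eq. (4) with $\hat{\mathbf v}(0)=\tilde{\mathbf v}(0)$, and let $\hat{\mathbf u}$ and $\hat U_\lambda$ be its pulse and propagator. With $s(t)=\int_0^t\epsilon$, uniqueness for ordinary differential equations gives
$$
\tilde{\mathbf v}(t)=\hat{\mathbf v}(s(t)),\qquad \mathbf u(t)=\dot s(t)\,\hat{\mathbf u}(s(t)),\qquad U_\lambda(t)=\hat U_\lambda(s(t)).
$$
The vectors $k^{-j}\hat{\mathbf v}_k$ form an abnormal costate for the smooth pulse $\hat{\mathbf u}$ on the nondegenerate interval $s([0,T])$. So $\hat{\mathbf u}$ is of class $N-2$ there, and on all of $\mathbb R$ by analyticity. Conversely, composing an abnormal costate of $\hat{\mathbf u}$ with $s$ gives one for $\dot s\,\hat{\mathbf u}(s)$. This proves Theorem 2(b).

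Suppose in addition that $\mathbf u$ is time-optimal. One of the pulses $\pm\hat{\mathbf u}(\pm t)$ reaches the same endpoint in time $|s(T)|$. Hence $|s(T)|=T$, the sign $\epsilon$ is constant, and $\epsilon\tilde{\mathbf v}$ is a normal costate for $\mathbf u$. Together with Theorem 1 and part (a), this proves Theorem 2(c).

Finally, pulses of class $N-2$ are normal extremals for $N-1$ TLSs. They are parametrized by initial costates in $\mathbb R^{3N-3}$ with $|\sum_{k<N}\sqrt k\,\mathbf v_k^\perp|=2$, a manifold of dimension $3N-4$. The state $(\hat U_{\sqrt k}(s))_{k\le N}$ depends smoothly on these data and on $s\in\mathbb R$. A smooth image of a $(3N-3)$-dimensional manifold has Hausdorff dimension at most $3N-3$, which proves Theorem 2(d).

### C. Normal extremals

It remains to integrate Eq. (6). Let $g\ge1$ be the least class of the pulse, and let $(X,Y,W)$ be a polynomial solution with leading term $(1,0,\Delta)E^g$. By Eq. (7), the monic polynomial
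$$
R(E)=E\,(X^2+Y^2)+W^2
$$
of degree $2g+1$ does not depend on time.

Write $Z=X+iY=\prod_{j=1}^g(E-\mu_j)$ and $\nu_j=W(\mu_j)$. Then $\nu_j^2=R(\mu_j)$. Moreover $\dot Z=i\Delta Z-iW$, so every differentiable root satisfies
$$
Z'(\mu_j)\,\dot\mu_j=i\nu_j, \tag{10}
$$
where the prime denotes $\partial_E$. These are equations of Dubrovin type [10].

We claim that the analytic function $\prod_jZ'(\mu_j)\nu_j$ of $t$ is not identically zero. Otherwise, on some interval where the roots are analytic, one root $\mu$ would satisfy $Z'(\mu)W(\mu)\equiv0$. Equation (10) would give $W(\mu)\equiv0$. Then $R(\mu)=0$, so $\mu$ is constant, and Eq. (7) gives $\mu Y(\mu)=0$. Together with $Z(\mu)=0$ this yields $X(\mu)=Y(\mu)=0$; for $\mu=0$ we use that $X$ and $Y$ are real. By analyticity these identities hold at all times. Dividing the solution by the minimal real polynomial of $\mu$ would lower its degree, contrary to the choice of $g$.

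Thus, apart from isolated times, the roots are simple and the $\nu_j$ are nonzero. Lagrange's identity $\sum_j\mu_j^l/Z'(\mu_j)=\delta_{l,g-1}$ turns Eq. (10) into
$$
\sum_{j=1}^g\int^{(\mu_j,\nu_j)}\frac{E^l\,dE}{\nu}=i\,t\,\delta_{l,g-1}+\text{const},\qquad 0\le l\le g-1 . \tag{11}
$$
This is the Jacobi inversion problem on the curve $\nu^2=R(E)$. Let $R_{2g}$ be the coefficient of $E^{2g}$ in $R$. Comparing coefficients in the definition of $R$ and in $\dot W=EY$ gives
$$
\Delta^2=R_{2g}+2\,\mathrm{Re}\sum_j\mu_j,\qquad \dot\Delta=-\mathrm{Im}\sum_j\mu_j . \tag{12}
$$
This completes the proof of Theorem 2. ∎

## V. Minimal times

Let $\eta=0.63923\ldots$ be the root of $2\eta=1+e^{-2\eta}$, and put
$$
c_*=8e^{-\eta}=4.2215\ldots
$$

**Theorem 3.** *The following hold, with absolute implied constants.*

*(a) For every $N$, the minimal time in Case (i) lies between $c_*\sqrt N-5$ and $c_*\sqrt N+16$.*

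*(b) The minimal time in Case (ii) is $6\pi\sqrt N+O(N^{1/6})$. Every optimal pulse has $\theta=\pm\pi/2+O(N^{-1/3})$ modulo $2\pi$.*

*(c) Every phase gate $|\psi_k(T)\rangle=\alpha_k|0\rangle$, with $|\alpha_k|=1$, can be performed in time $8\pi\sqrt N+O(N^{1/6})$. The minimal time for Eq. (2) with $\theta=0$ is $8\pi\sqrt N+O(N^{1/6})$.*

*(d) Every point of $\mathcal M$ can be reached in time $24\pi\sqrt N+O(N^{1/6})$.*

### A. From pulses to entire functions

Let $\mathcal B_\beta$ be the space of entire functions of exponential type at most $\beta$ that are bounded on $\mathbb R$, with $\|f\|=\sup_{\mathbb R}|f|$. Such functions have Fourier spectrum in $[-\beta,\beta]$. They satisfy $|f(z)|\le\|f\|e^{\beta|\mathrm{Im}\,z|}$ and Bernstein's inequality $\|f'\|\le\beta\|f\|$ [16]. We write $\operatorname{sinc}x=\sin x/x$ and recall that $\sum_{n\in\mathbb Z}\operatorname{sinc}^2(x+n\pi)=1$.

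For a pulse of duration $T$, the amplitude $a(\lambda)=\langle0|U_\lambda(T)|0\rangle$ is entire in $\lambda$. It is even, because $\sigma_zH_\lambda\sigma_z=H_{-\lambda}$. Differentiating $\|U_\lambda(t)|0\rangle\|^2$ in $t$ gives $|a(\lambda)|\le e^{T|\mathrm{Im}\,\lambda|/2}$. Hence $a(\lambda)=A(\lambda^2)$, where $A$ is entire and
$$
A(0)=1,\qquad |A(E)|\le \exp\!\Big(\tfrac T2\,|\mathrm{Im}\sqrt E|\Big). \tag{13}
$$
The lower bounds will follow from Eq. (13). The upper bounds use a partial converse, which we derive from QSP in Appendix A.

**Lemma 2.** *Let $a\in\mathcal B_\beta$ be even, with $\beta>0$, and suppose that*
$$
a(0)=1,\qquad \|a\|\le1,\qquad \mathrm{Re}\,a(iy)\ge1\quad(y\in\mathbb R). \tag{14}
$$
*Then a pulse of duration $T=2\beta$ satisfies $\langle0|U_\lambda(T)|0\rangle=a(\lambda)$ for all real $\lambda$.*

### B. Case (i): simultaneous excitation

Here the target condition is $A(1)=\dots=A(N)=0$. Put $r=\cosh\eta$ and $\rho=\sinh\eta$. The equation for $\eta$ then reads $\eta=re^{-\eta}=r(r-\rho)$. For $s\le r^2$ define
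$$
w(s)=\sqrt{r^2-s},\qquad \ell_v(s)=\log\left|\frac{v+w(s)}{v-w(s)}\right| .
$$
Direct computation gives
$$
\ell_r=(s\ell_r-2rw)',\qquad \ell_\rho=\big((s-1)\ell_\rho-2\rho w\big)',\qquad \ell_r(1)=\ell_\rho(0)=2\eta. \tag{15}
$$

*Lower bound.* For $\mathrm{Re}\,w>0$ set $E=N(r^2-w^2)$. The function $\mathrm{Re}\sqrt z$ increases with $\mathrm{Re}\,z$, so $|\mathrm{Im}\sqrt E|=\mathrm{Re}\sqrt{-E}\le\sqrt N\,\mathrm{Re}\,w$. By Eq. (13), $A(E)e^{-T\sqrt Nw/2}$ is bounded by 1 in the right half-plane.

This function vanishes at the points $w(k/N)$, so its modulus is bounded by that of their Blaschke product. Evaluating at $w=r$ and using that $\ell_r$ is positive and decreasing, we get
$$
\tfrac12Tr\sqrt N\ \ge\ \sum_{k=1}^N\ell_r(k/N)\ \ge\ N\int_{1/N}^1\ell_r(s)\,ds .
$$
By Eq. (15), $\int_0^1\ell_r=2\eta+2r(r-\rho)=4re^{-\eta}$. Also $\ell_r(s)\le\log(4r^2/s)$, so $N\int_0^{1/N}\ell_r\le\log(4er^2N)$. Since $r=1.2113\ldots$ and $4er^2<16$,
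$$
T\ge c_*\sqrt N-\frac{2\log(16N)}{r\sqrt N}\ge c_*\sqrt N-5 .
$$

*Upper bound.* We construct $A$ by discretizing a distribution of zeros, a classical device for entire functions [17]. Define a density $m$ by $m=1$ on $[0,1]$, by
$$
m(s)=\frac2\pi\left(\arctan\frac{\sqrt{s-r^2}}{\rho}-\arctan\frac{\sqrt{s-r^2}}{r}\right)\qquad(s>r^2),
$$
and by $m=0$ elsewhere. Then $0\le m\le1$, and $m(s)\sim2e^{-\eta}/(\pi\sqrt s)$ at infinity. We claim that
$$
V(x):=\int_0^\infty\log|1-x/s|\,m(s)\,ds\le0\qquad(x\ge0). \tag{16}
$$

For $\mathrm{Im}\,z>0$ and $w=\sqrt{r^2-z}$, with principal branches,
$$
\int_0^\infty\frac{m(s)\,ds}{z-s}=\log\frac{w+\rho}{w+r}+\log\frac{w-r}{w-\rho}.
$$
Indeed, both sides tend to zero at $i\infty$ and have bounded imaginary part with boundary values $-\pi m$. The function $V$ is continuous, with $V(0)=0$. Taking real parts above gives $V'=0$ on $(r^2,\infty)$, and $V'=\ell_\rho-\ell_r$ on $(0,r^2)\setminus\{1\}$.

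The difference $\ell_\rho-\ell_r$ is negative for $w^2>r\rho$ and positive for $0<w^2<r\rho$. So $V$ first decreases and then increases on $[0,r^2]$. By Eq. (15), $V(r^2)=2\eta-2r(r-\rho)=0$. This proves Eq. (16).

Let $d\mu=m(s/N)\,ds$. For $j\ge0$, let $e_j$ be the least nonnegative number with $\mu([0,e_j])=j$, and put
$$
A_0(E)=\prod_{j\ge1}(1-E/e_j).
$$
We have $e_j=j$ for $j\le N$. As $j\to\infty$, $\sqrt{e_j}\sim\pi j/\beta$ with $\beta=4e^{-\eta}\sqrt N$. Comparison with the product formula for $\sinh$ shows that $A_0(\lambda^2)$ has exponential type at most $\beta$.

Fix $E>1$ with $e_l<E<e_{l+1}$. The function $f(s)=\log|1-E/s|$ decreases for $s<E$ and increases for $s>E$. Hence $f(e_j)\le\int_{e_{j-1}}^{e_j}f\,d\mu$ for $j\le l$, and $f(e_j)\le\int_{e_j}^{e_{j+1}}f\,d\mu$ for $j>l$. Summing over $j$ gives
$$
\log|A_0(E)|\le NV(E/N)-\int_{e_l}^{e_{l+1}}f\,d\mu\le\log(2E)+2 .
$$
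The last step uses Eq. (16), the bound $|1-E/s|\ge\min(1,|s-E|)/(2E)$, and $m\le1$.

Thus $|A_0(E)|\le2e^2E\le16E$ for $E\ge1$. The product form also shows that $0\le A_0\le1$ on $[0,1]$ and $A_0\ge1$ on $(-\infty,0]$. It follows that
$$
a(\lambda)=A_0(\lambda^2)\operatorname{sinc}^2(4\lambda)
$$
lies in $\mathcal B_{\beta+8}$, satisfies Eq. (14), and vanishes at $\sqrt1,\dots,\sqrt N$. Lemma 2 gives a pulse of duration $c_*\sqrt N+16$. This proves Theorem 3(a).

### C. Case (ii): the multi-controlled $Z$ gate

**Proposition 1.** *Every pulse realizing Eq. (2) satisfies*
$$
T\ge4\big(2\pi-\operatorname{dist}(\theta,\pi\mathbb Z)\big)\sqrt N-CN^{1/6},
$$
*where $C$ is an absolute constant.*

*Proof.* The argument is a quantitative form of Carlson's uniqueness theorem [16]. We may assume that $N$ is large. Below, $c$ and $C$ denote positive absolute constants.

Write $\theta\equiv\pi n+\theta'$ modulo $2\pi$, with $n\in\{0,1\}$ and $|\theta'|\le\pi/2$. Define the entire function
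$$
G(E)=\tfrac12\Big[e^{-i\theta'E}A(E)+e^{i\theta'E}\,\overline{A(\bar E)}\Big]-\cos(\pi nE).
$$
For $E>0$ both terms are real and lie in $[-1,1]$. At each integer $1\le k<N$ both equal $(-1)^{nk}$, so both have zero derivative there. Thus $G$ vanishes to second order at $1,\dots,N-1$, while $|G(N)|=2$.

Put
$$
M=\lceil N^{2/3}\rceil,\qquad \delta=\min\Big\{\pi,\ 2\pi-|\theta'|-\frac{T}{4\sqrt{N-M}}\Big\}.
$$
It suffices to prove $\delta\le CM^{-1/2}$. For large $N$ this gives $T\ge4\sqrt{N-M}\,(2\pi-|\theta'|-CM^{-1/2})$, which is the claim. We may assume $\delta>0$.

If $\mathrm{Re}\,E\ge N-M$, then $|\mathrm{Im}\sqrt E|\le|\mathrm{Im}\,E|/(2\sqrt{N-M})$. In this half-plane Eq. (13) yields
$$
|G(E)|\le2e^{(2\pi-\delta)|\mathrm{Im}\,E|}.
$$
Consider
$$
\Psi(\zeta)=\frac{x^2\,G(N-x)}{\sin^2\pi x},\qquad x=\zeta^2-\tfrac14,
$$
on the half-disc $\mathrm{Re}\,\zeta>0$, $|\zeta|<\sqrt M$. The integer values of $x$ there are $0,\dots,M-1$, and these singularities are removable. The only boundary singularities are finitely many poles on the diameter. The Poisson–Jensen inequality therefore gives
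$$
\log(2/\pi^2)=\log|\Psi(1/2)|\le\int\log|\Psi|\,d\omega, \tag{17}
$$
where $\omega$ is harmonic measure at $\zeta=1/2$.

On the diameter $\zeta=it$, the measure $\omega$ is dominated by the harmonic measure of the half-plane, hence by $C\,dt/(1+t^2)$. There
$$
\log|\Psi|\le\log2+2\log(t^2+\tfrac14)-2\log|\sin\pi(t^2+\tfrac14)| .
$$
The right side is absolutely integrable over $\mathbb R$ against $dt/(1+t^2)$. The diameter thus contributes at most $C$.

On the arc $\zeta=\sqrt Me^{i\vartheta}$, reflection of the Poisson kernel of the disc gives, with $q=1/(2\sqrt M)$,
$$
\frac{d\omega}{d\vartheta}=\frac{2q(1-q^2)\cos\vartheta}{\pi\,[(1+q^2)^2-4q^2\cos^2\vartheta]} .
$$
This lies between two constant multiples of $M^{-1/2}\cos\vartheta$. On the arc, $x$ stays at distance at least $1/4$ from the integers, so $|\sin\pi x|\ge ce^{\pi|\mathrm{Im}\,x|}$. Hence
$$
\log|\Psi|\le C+2\log M-\delta M|\sin2\vartheta| .
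$$
The arc contributes at most $C-c\,\delta\sqrt M$, and Eq. (17) gives $\delta\le CM^{-1/2}$. ∎

The bound is weakest at $\theta=\pm\pi/2$, where its leading term is $6\pi\sqrt N$. The next construction attains this value.

**Proposition 2.** *Let $|\alpha_1|=\dots=|\alpha_N|=1$. Take $\tau=2\pi$; if $\alpha_k\in\{i^k,-i^k\}$ for every $k$, one may instead take $\tau=3\pi/2$. For $N$ larger than an absolute constant, there is an even $a\in\mathcal B_\beta$ satisfying Eq. (14), with*
$$
a(\sqrt k)=\alpha_k\quad(1\le k\le N),\qquad \beta=2\tau(\sqrt N+2)+5N^{1/6}.
$$

*Proof.* We first interpolate in the variable $E$, where the nodes are equally spaced, and then pass to $\lambda$. We write $\varepsilon_N$ for any quantity that is $O(N^{-n})$ for every $n$, uniformly in the $\alpha_k$.

*Step 1: interpolation in $E$.* Let $h(x)=\operatorname{sinc}^2(\pi x)$ if $\tau=2\pi$, and $h(x)=\cos(\pi x/2)\operatorname{sinc}^2(\pi x/2)$ if $\tau=3\pi/2$. Then $h\in\mathcal B_\tau$, $h(0)=1$, and $h$ vanishes at the other integers. The function
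$$
F_0(E)=\sum_{k=1}^N\alpha_kh(E-k)
$$
satisfies $F_0(k)=\alpha_k$. For real $E$ we claim that
$$
|F_0(E)|^2\le\sum_{k=1}^N\operatorname{sinc}^2\pi(E-k)\le1-\frac{D(E)^2}{10N^2}, \tag{18}
$$
where $D(E)=\min\{\frac12,\operatorname{dist}(E,\{1,\dots,N\})\}$.

For $\tau=2\pi$ the first inequality is Cauchy–Schwarz. For $\tau=3\pi/2$, the real part of $F_0$ contains only even $k$ and the imaginary part only odd $k$. The weights $\operatorname{sinc}^2(\pi(E-k)/2)$ sum to at most 1 over each parity. Apply Cauchy–Schwarz to each part and use $\cos(x/2)\operatorname{sinc}(x/2)=\operatorname{sinc}x$.

The second inequality holds because the sum over all integers $k$ equals 1. If $\frac12\le E\le N+\frac12$, the omitted term $k=0$ is large enough. Otherwise, use the omitted integer nearest to $E$.

Next define the real-linear map
$$
JF=\big(F(k),\ \mathrm{Re}[\bar\alpha_kF'(k)]\big)_{k=1}^N\in(\mathbb C\times\mathbb R)^N,
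$$
with the maximum norm on its range. Since $|F_0|$ is maximal at each node, $JF_0=(\alpha_k,0)_k$.

The map $J:\mathcal B_\tau\to(\mathbb C\times\mathbb R)^N$ has a real-linear right inverse $Q$ of norm $O(N^2)$. To construct it, first match the values with the functions $h(E-k)$. Then correct the derivatives with real multiples of $G_k(E)=\alpha_k(E-k)h(E-k)$. These vanish at all nodes and satisfy $\mathrm{Re}[\bar\alpha_jG_k'(j)]=\delta_{jk}$. Indeed, for $j\ne k$ the real number $h'(j-k)$ vanishes unless $\tau=3\pi/2$ and $j-k$ is odd, in which case $\bar\alpha_j\alpha_k$ is imaginary.

*Step 2: passage to $\lambda$.* Put $L=N^{1/6}$ and $\beta_j=2\tau(\sqrt N+2)+jL$. Fix a smooth even probability density $\varrho$ with compact support in $(-1,1)$, and let $b(x)=\int\cos(xy)\varrho(y)\,dy$. Then $b\in\mathcal B_1$ is a Schwartz function on $\mathbb R$. For real $x,y$ and some $c>0$,
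$$
b(0)=1,\qquad b(iy)\ge1,\qquad |b(x)|\le1-c\min(x^2,1).
$$
Choose a smooth even cutoff $0\le\gamma\le1$, with each derivative bounded independently of $N$. Let it equal 1 for $\frac34\le|\lambda|\le\sqrt N+1$, and 0 for $|\lambda|\le\frac12$ and for $|\lambda|\ge\sqrt N+2$. For $F\in\mathcal B_\tau$ define
$$
\tilde F(\lambda)=\gamma(\lambda)F(\lambda^2),\qquad SF=\kappa*\tilde F,\qquad \kappa(s)=b(Ls)\,\frac{\sin\beta_2s}{\pi s}.
$$
By Lemma 3 in Appendix B, $SF$ is an even element of $\mathcal B_{\beta_3}$, and $\|SF-\tilde F\|_{C^2(\mathbb R)}\le\varepsilon_N\|F\|$. In particular $|SF(0)|\le\varepsilon_N\|F\|$.

Let $a_0(\lambda)=b(L\lambda)\cos\beta_4\lambda$. Its $C^2$ norm is $O(N)$ on $\mathbb R$, and $\varepsilon_N$ on $|\lambda|\ge\frac12$. Set
$$
a_F=SF+\big(1-SF(0)\big)a_0=a_0+\tilde F+e_F .
$$
Then $a_F\in\mathcal B_{\beta_5}$ is even and $a_F(0)=1$. The error $e_F$ is even, is linear in $F$, vanishes at 0, and has $C^2$ norm at most $\varepsilon_N\|F\|$.

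*Step 3: exact interpolation.* We apply $J$ to functions of $\lambda$ through the substitution $\lambda=\sqrt E$, so that $J\tilde F=JF$. For $F=F_0+Q\xi$, the condition $Ja_F=JF_0$ becomes
$$
\xi+Je_{Q\xi}=-Ja_0-Je_{F_0}.
$$
The map $\xi\mapsto Je_{Q\xi}$ and the right side both have norm $\varepsilon_N$. A Neumann series therefore gives a solution with $\|F-F_0\|\le\varepsilon_N$. Let $a=a_F$ for this $F$. Then $a(\sqrt k)=\alpha_k$, and $|a|^2$ has zero derivative at each $\sqrt k$.

*Step 4: the real axis.* For $|\lambda|\le\frac12$ we have $\tilde F=0$, so
$$
|a(\lambda)|\le|b(L\lambda)|+\varepsilon_N\lambda^2\le1 .
$$
For $E\ge\frac14$, the function $|a(\sqrt E)|^2-\gamma(\sqrt E)^2|F_0(E)|^2$ has $C^2$ norm $\varepsilon_N$. It vanishes with its derivative at $1,\dots,N$, so it is at most $\varepsilon_ND(E)^2$. Equation (18) now gives $|a|\le1$.

*Step 5: the imaginary axis.* We have $\|SF\|\le1+\varepsilon_N$. Applying Bernstein's inequality to the Taylor coefficients of the even function $SF$ gives
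$$
|SF(iy)-SF(0)|\le(1+\varepsilon_N)(\cosh\beta_3y-1)\le(1+\varepsilon_N)\frac{\beta_3^2}{\beta_4^2}(\cosh\beta_4y-1).
$$
Also $a_0(iy)\ge\cosh\beta_4y$, and $a-1=SF-SF(0)+(1-SF(0))(a_0-1)$. Hence
$$
\mathrm{Re}\,a(iy)-1\ge\Big[1-\varepsilon_N-(1+\varepsilon_N)\frac{\beta_3^2}{\beta_4^2}\Big](\cosh\beta_4y-1).
$$
The bracket is positive for large $N$, since $1-\beta_3/\beta_4$ is of order $N^{-1/3}$. ∎

Take $\alpha_k=i^k$ for $k<N$, $\alpha_N=-i^N$ and $\tau=3\pi/2$. Proposition 2 and Lemma 2 realize Eq. (2), with $\theta=\pi/2$, in time $6\pi\sqrt N+O(N^{1/6})$. Proposition 1 gives the matching lower bound. Comparing the two shows that an optimal pulse has $\operatorname{dist}(\theta,\pi\mathbb Z)\ge\pi/2-O(N^{-1/3})$. This proves Theorem 3(b).

### D. General cases

Proposition 2 with $\tau=2\pi$, together with Lemma 2, realizes every phase gate in time $8\pi\sqrt N+O(N^{1/6})$. Proposition 1 with $\theta=0$ gives the lower bound in Theorem 3(c).

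The conditions (14) are convex, and the closed polydisc is the convex hull of the torus. The same duration therefore suffices to prescribe arbitrary amplitudes $\langle0|U_{\sqrt k}|0\rangle$ in the closed unit disc.

Given $(V_k)\in SU(2)^N$, choose such a pulse whose propagators $V_k'$ have the same upper-left entries as the $V_k$. Then $V_k=D_kV_k'D_k^{-1}$ for some diagonal $D_k\in SU(2)$. Both $(D_k)$ and $(D_k^{-1})$ are phase gates, so three pulses reach $(V_k)$. This proves part (d) and completes the proof of Theorem 3. ∎

## VI. Conclusion

The quartic potential found for two atoms belongs to an integrable hierarchy that describes all time-optimal global pulses under perfect blockade. Each added TLS raises the generic order of the equation by two, and abnormal extremals contribute no further minimizers. For both model targets the minimal time grows as $\sqrt N$, with an explicit constant. For the multi-controlled $Z$ gate, leaving the single-qubit phase free saves asymptotically one quarter of the duration.

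Three questions are not settled here. Theorem 2 does not select the optimal extremal for a given target, so its parameters must still be fitted. Theorem 3(b) is asymptotic and does not give accurate durations for small $N$. Finally, for the worst point of $\mathcal M$ we have only placed the constant between $8\pi$ and $24\pi$.

## Appendix A: Proof of Lemma 2

We use the following case of Theorems 3 and 4 of Ref. [12]. Let $d$ be odd, and let $P$ be an odd complex polynomial of degree at most $d$. Suppose that $|P(x)|\le1$ on $[-1,1]$ and $|P(x)|\ge1$ for real $|x|\ge1$. Then there are real $\phi_0,\dots,\phi_d$ such that, for all $\vartheta$,
$$
P(\cos\vartheta)=\langle0|\,e^{i\phi_0\sigma_z}\prod_{j=1}^d\big(e^{i\vartheta\sigma_x}e^{i\phi_j\sigma_z}\big)\,|0\rangle .
$$
If $P(1)=1$, then $\sum_j\phi_j\in2\pi\mathbb Z$. The matrix is then a product of $d$ factors $e^{i\vartheta\,\mathbf n_j\cdot\boldsymbol\sigma}$, with unit vectors $\mathbf n_j$ in the $xy$-plane. For $\vartheta=h\lambda$, it is the propagator of a pulse of duration $2dh$.

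We approximate $a$ by Lewitan's periodization method. For $h>0$ let
$$
p_h(\lambda)=\sum_{n\in\mathbb Z}(-1)^n\,a(\lambda+n\pi/h)\,\operatorname{sinc}^2(h\lambda+n\pi).
$$
This is an even element of $\mathcal B_{\beta+2h}$, with $\|p_h\|\le1$, $p_h(0)=1$ and $p_h(\lambda+\pi/h)=-p_h(\lambda)$. On $\mathbb R$ we have $|p_h-a|\le2(1-\operatorname{sinc}^2h\lambda)$. By Vitali's theorem, $p_h\to a$ locally uniformly in $\mathbb C$ as $h\to0$.

Fix $0<\varepsilon<1$ and take $2h\le\varepsilon$. Let $d$ be the least odd integer with $dh\ge\beta+2\varepsilon$, and set
$$
q_h(\lambda)=(1-\varepsilon)\,p_h(\lambda)+\varepsilon\cos(dh\lambda).
$$
Evenness, antiperiodicity and the bound on the type give $q_h(\lambda)=P(\cos h\lambda)$, with $P$ odd of degree at most $d$. Moreover $P(1)=1$ and $|P|\le1$ on $[-1,1]$.

We check that $\mathrm{Re}\,q_h(iy)\ge1$ for small $h$. There is a $y_0$, independent of $h$, such that for $|y|\ge y_0$
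$$
\mathrm{Re}\,q_h(iy)\ge\varepsilon\cosh\big((\beta+2\varepsilon)y\big)-e^{(\beta+\varepsilon)|y|}\ge1 .
$$
The entire functions $(p_h-a)/\lambda^2$ tend to zero locally uniformly. For $|y|\le y_0$, Eq. (14) therefore gives
$$
\mathrm{Re}\,q_h(iy)\ge1+\big(2\varepsilon^3-o(1)\big)y^2\ge1 .
$$
Thus $|P(x)|\ge1$ for $x\ge1$, and by oddness for $x\le-1$. So $q_h$ is the amplitude of a pulse of duration $2dh\le2\beta+6\varepsilon$.

Let $\varepsilon\to0$, choosing $h$ small enough each time, and extend the pulses by zero. A subsequence converges weakly-$*$ in $L^\infty$ to a pulse supported in $[0,2\beta]$. For each real $\lambda$ the propagators are uniformly Lipschitz in $t$. Arzelà–Ascoli and the integral form of the Schrödinger equation show that they converge to the propagator of the limit pulse. Its amplitude is $\lim q_h=a$. ∎

## Appendix B: Change of the spectral variable

We use the notation of Step 2 in the proof of Proposition 2.

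**Lemma 3.** *For $F\in\mathcal B_\tau$, the function $SF$ is even and lies in $\mathcal B_{\beta_3}$. For every $n\ge1$ there is a constant $C_n$, independent of $N$ and $F$, such that*
$$
\|SF-\tilde F\|_{C^2(\mathbb R)}\le C_nNL^{-n}\|F\| .
$$

*Proof.* The kernel $\kappa$ is an even Schwartz function. Its Fourier transform is the indicator of $[-\beta_2,\beta_2]$ convolved with a probability density supported in $[-L,L]$. It therefore equals 1 on $[-\beta_1,\beta_1]$ and vanishes outside $[-\beta_3,\beta_3]$. This gives the first assertion. Moreover,
$$
\int|\kappa(s)|\,|s|^n\,ds\le\frac1\pi\int|b(Ls)|\,|s|^{n-1}\,ds\le C_nL^{-n}. \tag{B1}
$$

Each of $\tilde F$, $\tilde F'$ and $\tilde F''$ is a sum of at most three terms $f(\lambda)=\Gamma(\lambda)F^{(l)}(\lambda^2)$, with $l\le2$. Here $\Gamma$ is smooth and supported in $|\lambda|\le\sqrt N+2$, and $\Gamma$ and each of its derivatives are $O(N)$. Convolution commutes with differentiation, so it suffices to bound $\kappa*f-f$.

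Fix a real $\lambda$. Let $p(s)$ be the Taylor polynomial of $\Gamma(\lambda+s)$ of degree $n-1$, and put
$$
f_n(s)=p(s)\sum_{j=0}^{n-1}\frac{s^{2j}}{j!}\,F^{(l+j)}(\lambda^2+2\lambda s).
$$
Taylor's theorem and Bernstein's inequality give, for all real $s$,
$$
|f(\lambda+s)-f_n(s)|\le C_nN\|F\|\,\big(|s|^n+|s|^{3n}\big). \tag{B2}
$$
If $|\lambda|>\sqrt N+2$, then $f_n=0$. Otherwise $f_n$ has polynomial growth, and its spectrum lies in $[-2\tau|\lambda|,2\tau|\lambda|]\subset[-\beta_0,\beta_0]$. In both cases $\int\kappa f_n=f_n(0)=f(\lambda)$. Integrating Eq. (B2) against $|\kappa|$ and using Eq. (B1) completes the proof. ∎
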